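\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\usepackage[lined,ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}

\begin{document}

\title{\LARGE\bf A Short Proof of the Regret Bound for Federated Linear Bandits with Over-the-Air Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the regret bound of Wang, Jiang, Liu, Wang and Shi for federated linear bandits whose statistics are aggregated over a noisy wireless channel. The existing analysis compares the devices with a fictitious centralized learner and treats good and bad epochs separately. We replace it by one elementary inequality, applied once inside an epoch and once across epochs. This gives the bound, with its stated constants, from its stated hypothesis on the number of synchronizations. The constant left implicit in that hypothesis becomes explicit and grows linearly with the number of devices. An example shows that this growth is necessary up to logarithmic factors.
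\end{abstract}

\section{Introduction}

In a linear bandit problem, a learner repeatedly picks a vector and observes a noisy linear function of it. Optimistic algorithms are analyzed by bounding the regret of each round by a confidence width and adding up the widths with the elliptical potential lemma \cite{APS}. In the federated problem, a device sees the samples of the others only at occasional synchronizations. Its widths are therefore computed from outdated matrices, and adding them up is the main difficulty.

Several works address it. The synchronization rule studied here originates in \cite{WHCW}. It was combined in \cite{DP} with the perturbed regression of \cite{SS} for the purpose of privacy, and \cite{ZC} later found gaps in that treatment of the perturbations. An asynchronous protocol with a different rule is analyzed in \cite{HWMG}. Wang, Jiang, Liu, Wang and Shi \cite{WJLWS} brought the scheme of \cite{DP} to over-the-air computation (AirComp), where the perturbation is channel noise. Their Theorem~1 is our subject.

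However, the argument shared by \cite{WHCW,DP,WJLWS} has many parts. It introduces a fictitious learner who sees all samples in sequence, and calls an epoch good or bad according to the growth of that learner's determinant. On good epochs, it transfers widths to the fictitious learner by a comparison of norms and determinants \cite[Lemma~12]{APS}, and invokes the elliptical potential lemma. Bad epochs are counted and bounded by a separate argument. Similar splits appear for parallel and batched bandits \cite{Chan,Yuan}. We show that no split is needed. Our contributions are the following.

\begin{itemize}
\item We prove a potential inequality for batches of arbitrary size (Lemma~\ref{lem}) in a few lines. Two applications of it bound the regret for every synchronization threshold. The fictitious learner, the norm comparison, the classification of epochs and the count of bad epochs all disappear.

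\item We deduce \cite[Theorem~1]{WJLWS} with its exact right-hand side. The only bandit result we quote is the single-learner concentration inequality of \cite{APS}. It serves only to validate the confidence sets, a step that \cite{WJLWS} takes from earlier work.

\item We give the constant hidden in the $\Omega(\cdot)$ of that theorem, and show that it cannot be independent of the number of devices.
\end{itemize}

Some ingredients are borrowed. Using the trigger to cap the cost of an epoch comes from \cite{WHCW}, and the decomposition of the estimation error comes from \cite{SS}. The closest relatives of Lemma~\ref{lem} that we know are the batch trace bounds of \cite{Han} and the potential lemma of \cite[Lemma~29]{RYZ}; the latter requires every increment to have normalized trace at most one. Closing a bound through a quadratic inequality for the regret is a standard device, used recently with a log-determinant in \cite{Sakaue}. Our contribution is to apply it to whole epochs, so that large increments need no separate treatment.

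\textit{Notations:} We write $[m]=\{1,\dots,m\}$ and $\norm{\bm x}_{\bm A}=\sqrt{\bm x^\tp\bm A\bm x}$. The identity matrix is $\Id$, and $\preceq$ is the positive semi-definite order. Logarithms without a subscript are natural.

\section{System Model}

\subsection{Federated Linear Bandits}

There are $M$ devices and $T$ rounds. In round $t$, device $i$ picks $\bm x_{i,t}$ from a set $\mathcal D_{i,t}\subset\mathbb R^d$ and observes $y_{i,t}=\langle\bm x_{i,t},\bm\theta^*\rangle+\eta_{i,t}$. The pseudo-regret is
\[
\mathcal R(T)=\sum_{i=1}^M\sum_{t=1}^T r_{i,t},\qquad
r_{i,t}=\max_{\bm x\in\mathcal D_{i,t}}\langle\bm x-\bm x_{i,t},\bm\theta^*\rangle .
\]
Let $t'<t$ be the latest round that ended with a synchronization, or $t'=0$ if there is none. All devices hold
\begin{equation}\label{eq:S}
\bm S_{t'}=\sum_{j=1}^M\sum_{\tau\le t'}\bm x_{j,\tau}\bm x_{j,\tau}^\tp+\bm N_{t'},\qquad
\bm s_{t'}=\sum_{j=1}^M\sum_{\tau\le t'}y_{j,\tau}\bm x_{j,\tau}+\bm n_{t'},
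\end{equation}
where $\bm N_{t'}$ and $\bm n_{t'}$ are the effective channel noise, with $\bm N_0=\gmin\Id$ and $\bm n_0=\bm 0$. Device $i$ adds its own recent samples to form
\[
\bm V_{i,t}=\bm S_{t'}+\sum_{t'<\tau<t}\bm x_{i,\tau}\bm x_{i,\tau}^\tp,\qquad
\bar{\bm\theta}_{i,t}=\bm V_{i,t}^{-1}\Big(\bm s_{t'}+\sum_{t'<\tau<t}y_{i,\tau}\bm x_{i,\tau}\Big).
\]
Given a radius $\beta_{i,t}$, it plays a maximizer over $\mathcal D_{i,t}$ of the index
\begin{equation}\label{eq:ucb}
\langle\bm x,\bar{\bm\theta}_{i,t}\rangle+\beta_{i,t}\norm{\bm x}_{\bm V_{i,t}^{-1}} .
\end{equation}
Given a threshold $D>0$, round $t$ ends with a synchronization exactly when some device $i$ has
\begin{equation}\label{eq:trigger}
(t-t')\log\frac{\det\big(\bm V_{i,t}+\bm x_{i,t}\bm x_{i,t}^\tp+(\gmax-\gmin)\Id\big)}{\det\bm S_{t'}}\ge D .
\end{equation}
We write $n\le T$ for the number of synchronizations. Alg.~\ref{alg} summarizes the scheme.\footnote{We follow the description in \cite[Section~II-A]{WJLWS}, counting each sample once. The pseudocode there resets the local statistics and the clock in the branch without synchronization. This contradicts that description, and we read it as a misprint.}

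\begin{algorithm}[htbp]
\caption{The federated linear bandit scheme of \cite{WJLWS}}\label{alg}
$t'\leftarrow0$\;
\For{$t=1,\dots,T$}{
Every device $i$ plays a maximizer of \eqref{eq:ucb} and observes $y_{i,t}$\;
\If{\eqref{eq:trigger} holds for some $i$}{
$t'\leftarrow t$; the server aggregates and broadcasts \eqref{eq:S}\;}
}
\end{algorithm}

\subsection{Communication Model}

At a synchronization, the devices invert their fading coefficients and transmit at the same time. After rescaling, the server obtains the sum of their messages plus Gaussian noise, and it adds a multiple of $\Id$ to make the matrix perturbation positive definite. The downlink is exact. As in \cite{WJLWS}, the channel enters the analysis only through \eqref{eq:S} and the three constants defined below.

\section{Theoretical Regret Analysis}

We first fix the assumptions and definitions, and then state the regret bound.

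\subsection{Preliminaries}

\begin{assumption}\label{a1}
The decision sets are compact, and $\norm{\bm x_{i,t}}\le L$ for a constant $L>0$.
\end{assumption}
\begin{assumption}\label{a2}
$\norm{\bm\theta^*}\le S$ for a constant $S>0$.
\end{assumption}
\begin{assumption}\label{a3}
With samples ordered by round and then by device, $\eta_{i,t}$ is $\sigma$-sub-Gaussian conditionally on $\bm x_{i,t}$ and the past.
\end{assumption}

The bounds on rewards and mean rewards assumed in \cite{WJLWS} will not be needed. Fix $\alpha\in(0,1)$.

\begin{definition}[Channel bounds]\label{d1}
The constants $0<\gmin\le\gmax$ and $\kappa\ge0$ are such that, with probability at least $1-\alpha/2$, every synchronization satisfies
\begin{equation}\label{eq:channel}
\gmin\Id\preceq\bm N_{t'}\preceq\gmax\Id,\qquad \norm{\bm n_{t'}}_{\bm N_{t'}^{-1}}\le\kappa .
\end{equation}
\end{definition}

\begin{remark}\label{r1}
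This is \cite[Definition~1]{WJLWS} after a union bound over synchronizations; no particular formula for the constants is used. For example, suppose that the raw matrix and vector noises all have norm at most $g$ with the stated probability. Shifting by $2g\Id$, as in \cite{SS}, gives $(\gmin,\gmax,\kappa)=(g,3g,\sqrt g)$.
\end{remark}

\begin{definition}[Accurate radii]\label{d2}
The radii are accurate if, with probability at least $1-\alpha$, \eqref{eq:channel} holds at every synchronization and $\norm{\bar{\bm\theta}_{i,t}-\bm\theta^*}_{\bm V_{i,t}}\le\beta_{i,t}$ for all $i$ and $t$.
\end{definition}

Throughout, we put
\begin{gather*}
Q=\frac{\gmax}{\gmin}+\frac{TL^2}{d\gmin},\qquad H=d\log Q,\qquad \Lambda=d\log(MQ),\\
\bar\beta_T=\sigma\sqrt{2\log(2/\alpha)+H}+S\sqrt{\gmax}+\kappa,\\
\beta=\sigma\sqrt{2\log(2MT/\alpha)+\Lambda}+S\sqrt{\gmax}+\kappa .
\end{gather*}
The analysis in \cite{WJLWS} starts from accurate radii bounded by $\bar\beta_T$. We allow all accurate radii up to $\beta\ge\bar\beta_T$, and prove that such radii exist.

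\subsection{Regret Analysis}

Let $\lambda=\max\{1,L/\sqrt{\gmin}\}$, $b=d\gmin/L^2$ and $c=d\log(2\gmax/\gmin)$, and define
\[
K=24\lambda^2(2+c)M+b(M+b).
\]

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a3}, the radii $\beta_{i,t}=\beta$ are accurate. Run Alg.~\ref{alg} with any $D>0$ and any accurate radii $\beta_{i,t}\le\beta$. With probability at least $1-\alpha$, both of the following hold.
\begin{enumerate}
\item[(a)] $\mathcal R(T)\le2\beta\big(\sqrt{MT\Lambda}+\lambda M(1+\sqrt{2D})\Lambda\big)$.
\item[(b)] If synchronization occurs in $n\ge Kd\log Q$ rounds, then for every $\nu>1$,
\begin{equation}\label{eq:main}
\mathcal R(T)\le12\bar\beta_T\sqrt{MTH}\le
4\nu\bar\beta_T\sqrt{2MTd\log_\nu\Big(\frac{\gmax}{\gmin}+\frac{TL^2}{d\gmin}\Big)+1}.
\end{equation}
The same is true, with no condition on $n$, if $T\ge(1+D)Kd\log Q$.
\end{enumerate}
\end{theorem}

Part (b) contains \cite[Theorem~1]{WJLWS}, with $K$ as the constant in its hypothesis $n=\Omega(d\log Q)$. The complete proof is in the Appendix.

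\begin{remark}
We record two points about the parameters.
\begin{itemize}
\item The constant $K$ depends only on $M$, $d$, $L$, $\gmin$ and $\gmax$. If $\Omega(\cdot)$ is read as hiding an absolute constant, the theorem of \cite{WJLWS} is false; see Section~\ref{sec:ex}.
\item For $T\ge2KH$, the threshold $D=T/(2KH)$ meets the last condition in (b). By \eqref{eq:count} and \eqref{eq:logs} below, it uses $n\le cT/D+\sqrt{T\Lambda/D}\le2(cK+\sqrt K)H$ synchronizations. For fixed system constants, \eqref{eq:main} is therefore attained with $\mathcal O(\log T)$ synchronizations.
\end{itemize}
\end{remark}

\section{A Worked Instance}\label{sec:ex}

This section shows that $K$ must grow with $M$. It is not used in the proof of Theorem~\ref{thm}.

\subsection{Settings}

Take $d=2$, $L=S=\sigma=1$, $\alpha=1/2$, $\bm\theta^*=(-1,0)$ and $\eta_{i,t}=0$. Use any channel with $(\gmin,\gmax,\kappa)=(1,3,1)$, as in Remark~\ref{r1}, and any radii that are at least $1$, such as $\bar\beta_T$ or $\beta$. For $3\le D\le T$, put $\ell=\lfloor D/3\rfloor$ and let every decision set be $\{\bm 0,(\ell^{-1/2},0)\}$.

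\subsection{Impacts of Key Parameters}

In the first $\ell$ rounds, the left side of \eqref{eq:trigger} is at most $\ell\log12<D$, so there is no synchronization and $\bm V_{i,t}=\operatorname{diag}(v,1)$ with $1\le v\le2$. The nonzero action has index $\ell^{-1/2}\big(\beta_{i,t}/\sqrt v-(v-1)/v\big)>0$, so every device plays it and loses $\ell^{-1/2}$ per round.

The second coordinate is never explored. Under \eqref{eq:channel}, $\bm S_{t'}$ therefore always has an eigenvalue at most $3$, and the logarithm in \eqref{eq:trigger} is at least $\log(5/3)>1/2$. Hence, with probability at least $3/4$,
\[
\mathcal R(T)\ge M\sqrt{\ell}\ge M\sqrt{D/6},\qquad n\ge\big\lfloor T/\lceil2D\rceil\big\rfloor .
\]
Now let $T=M^2$ with $M$ large, and let $\nu=e$. The right side of \eqref{eq:main} is $\mathcal O(M^{3/2}\log M)$. Thus \eqref{eq:main} fails whenever $AM\log^2M\le D\le T$, for a suitable absolute constant $A$. At the lower end of this range, $n/H=\Omega(M/\log^3M)$. Any valid $K$ is therefore $\Omega(M/\log^3M)$, while ours is $\mathcal O(M)$. The threshold $2Td/(\log Q+1)$ proposed in \cite{WJLWS} also lies in the failing range, so the threshold must shrink with $M$.

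\section{Conclusion}

We derived the regret bound for AirComp-based federated linear bandits from one potential inequality used at two scales. Inside an epoch, it turns the trigger into a cap on the regret. Across epochs, it turns that cap into an additive term.

\appendix[Proof of Theorem~\ref{thm}]

\begin{lemma}\label{lem}
Let $\bm A_0\succ0$ and $\bm A_k=\bm A_{k-1}+\sum_{\bm x\in\mathcal B_k}\bm x\bm x^\tp$ for $k\in[p]$, where $\mathcal B_k$ is a list of $m_k\ge1$ vectors. If $0\le a_k\le\sum_{\bm x\in\mathcal B_k}\norm{\bm x}_{\bm A_{k-1}^{-1}}$ for all $k$, then
\[
\Big(\sum_k a_k\Big)^2\le\Big(\sum_k m_k+\sum_k a_k^2\Big)\log\frac{\det\bm A_p}{\det\bm A_0}.
\]
\end{lemma}

\begin{proof}
Let $g_k=\log(\det\bm A_k/\det\bm A_{k-1})$ and $\bm Z_k=\bm A_{k-1}^{-1/2}(\bm A_k-\bm A_{k-1})\bm A_{k-1}^{-1/2}\succeq0$. Expanding the product of eigenvalues and using Cauchy--Schwarz,
\[
e^{g_k}=\det(\Id+\bm Z_k)\ge1+\operatorname{tr}\bm Z_k
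=1+\sum_{\bm x\in\mathcal B_k}\norm{\bm x}^2_{\bm A_{k-1}^{-1}}\ge1+\frac{a_k^2}{m_k}.
\]
Since $\log(1+u)\ge u/(1+u)$, this gives $a_k\le\sqrt{(m_k+a_k^2)\,g_k}$. Sum over $k$ and apply Cauchy--Schwarz again.
\end{proof}

If $\bm G$ is a sum of at most $MT$ terms $\bm x_{i,t}\bm x_{i,t}^\tp$, the AM--GM inequality for eigenvalues gives
\begin{equation}\label{eq:det}
\log\det(\Id+\bm G/\gmin)\le d\log\Big(1+\frac{MTL^2}{d\gmin}\Big)\le\Lambda .
\end{equation}

\subsection{Proof of Part (a)}

For (a) and (b), we work on the event of Definition~\ref{d2}. There, the index \eqref{eq:ucb} of any $\bm x$ exceeds its mean reward by an amount between $0$ and $2\beta\norm{\bm x}_{\bm V_{i,t}^{-1}}$. Since $\bm x_{i,t}$ maximizes the index and $\bm V_{i,t}\succeq\gmin\Id$,
\[
0\le w_{i,t}:=\frac{r_{i,t}}{2\beta}\le\norm{\bm x_{i,t}}_{\bm V_{i,t}^{-1}}\le\lambda .
\]
The synchronizations cut $[T]$ into epochs $(t_{k-1},t_k]$ of lengths $\ell_k$, where $0=t_0<\dots<t_p=T$. Let $W_k$ be the sum of $w_{i,t}$ over all devices and all rounds of epoch $k$, and let $W=\sum_kW_k$.

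\emph{Inside an epoch.} Fix $i$ and $k$. Apply Lemma~\ref{lem}, starting from $\bm S_{t_{k-1}}$, to the first $\ell_k-1$ actions of device $i$ in epoch $k$, with one action per batch:
\[
\Big(\sum_{t_{k-1}<t<t_k}w_{i,t}\Big)^2
\le(1+\lambda^2)(\ell_k-1)\log\frac{\det\bm V_{i,t_k}}{\det\bm S_{t_{k-1}}}\le2\lambda^2D .
\]
The last step holds because either $\ell_k=1$ or \eqref{eq:trigger} failed in round $t_k-1$. Adding round $t_k$ and summing over devices gives $W_k\le C:=\lambda M(1+\sqrt{2D})$.

\emph{Across epochs.} Now take $\bm A_0=\gmin\Id$, and let $\mathcal B_k$ list all $M\ell_k$ actions of epoch $k$. During that epoch, $\bm V_{i,t}\succeq\bm S_{t_{k-1}}\succeq\bm A_{k-1}$, so Lemma~\ref{lem} applies with $a_k=W_k$. With \eqref{eq:det} and $\sum_kW_k^2\le CW$, it yields
\[
W^2\le(MT+CW)\Lambda,\qquad\text{hence}\qquad W\le\sqrt{MT\Lambda}+C\Lambda .
\]
Since $\mathcal R(T)=2\beta W$, this proves (a).

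\subsection{Proof of Part (b)}

We first show that many synchronizations force $D$ to be small. Keep the matrices $\bm A_k$ just defined and their log-determinant increments $g_k$. When \eqref{eq:trigger} ends epoch $k$, the matrix in its numerator is $\preceq(2\gmax/\gmin)\bm A_k$, and the one in its denominator is $\succeq\bm A_{k-1}$. Thus $D\le\ell_k(c+g_k)$. Summing square roots over these $n$ epochs and using Cauchy--Schwarz,
\begin{equation}\label{eq:count}
n^2D\le T(nc+\Lambda).
\end{equation}

It remains to match constants. Either hypothesis of (b) gives $T\ge KH$. With $q=T/b$, we have $Q\ge1+q$ and so $bq\ge K\log(1+q)\ge Kq/(1+q)$. Hence $Q\ge1+q\ge K/b\ge M+b$. It follows that $M\le Q$ and $T=bq\le Q^2$, and therefore
\begin{equation}\label{eq:logs}
\Lambda\le2H,\qquad 2\log(MT)+\Lambda\le8H,\qquad \beta\le\sqrt8\,\bar\beta_T .
\end{equation}
Either hypothesis also gives $1+D\le(2+c)T/(KH)$. This is immediate for the second one. For the first, $n\ge KH\ge\Lambda$, so \eqref{eq:count} gives $D\le(1+c)T/n$, and we add $1\le T/n$. Consequently,
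\[
C^2\Lambda\le3\lambda^2M^2(1+D)\cdot2H\le\frac{6\lambda^2(2+c)M^2T}{K}\le\frac{MT}{4}.
\]
Part (a) and \eqref{eq:logs} now give $\mathcal R(T)\le3\beta\sqrt{MT\Lambda}\le12\bar\beta_T\sqrt{MTH}$. The second inequality in \eqref{eq:main} holds because $32\nu^2/\log\nu\ge64e>144$ for every $\nu>1$.

\subsection{Accuracy of the Radius $\beta$}

We use the following form of \cite[Theorem~1]{APS}. Let $(\bm x_j)$ be predictable with respect to a filtration, and let $(\eta_j)$ be adapted and conditionally $\sigma$-sub-Gaussian. Fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $m\ge0$ the sums $\bm\xi=\sum_{j\le m}\eta_j\bm x_j$ and $\bm G=\sum_{j\le m}\bm x_j\bm x_j^\tp$ satisfy
\begin{equation}\label{eq:aps}
\norm{\bm\xi}^2_{(\gamma\Id+\bm G)^{-1}}\le\sigma^2\big(2\log(1/\delta)+\log\det(\Id+\bm G/\gamma)\big).
\end{equation}
For each fixed $i\in[M]$ and $0\le s<T$, apply this with $\gamma=\gmin$ and $\delta=\alpha/(2MT)$ to all samples of rounds $1,\dots,s$, followed by the later samples of device $i$. With probability at least $1-\alpha$, these $MT$ events and \eqref{eq:channel} hold together.

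The samples used by device $i$ in round $t$ form an initial segment of the sequence with $s=t'$. For the corresponding $\bm\xi$ and $\bm G$,
\[
\bm V_{i,t}=\bm G+\bm N_{t'},\qquad
\bm V_{i,t}(\bar{\bm\theta}_{i,t}-\bm\theta^*)=\bm\xi-\bm N_{t'}\bm\theta^*+\bm n_{t'} .
\]
The matrix $\bm V_{i,t}$ dominates both $\gmin\Id+\bm G$ and $\bm N_{t'}$. By \eqref{eq:aps}, \eqref{eq:det} and \eqref{eq:channel},
\[
\norm{\bar{\bm\theta}_{i,t}-\bm\theta^*}_{\bm V_{i,t}}
\le\norm{\bm\xi}_{(\gmin\Id+\bm G)^{-1}}+\norm{\bm\theta^*}_{\bm N_{t'}}+\norm{\bm n_{t'}}_{\bm N_{t'}^{-1}}\le\beta .
\]
This completes the proof of Theorem~\ref{thm}. \hfill$\square$

\end{document}
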